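\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\COST}{\operatorname{COST}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\WC}{\textnormal{\textsc{PCWCDT}}}
\newcommand{\AC}{\textnormal{\textsc{PCACDT}}}
\newcommand{\FSC}{\textnormal{\textsc{f-PCSC}}}
\newcommand{\BSC}{\textnormal{\textsc{b-PCSC}}}
\newcommand{\MSSC}{\textnormal{\textsc{f-PCMSSC}}}
\newcommand{\MD}{\textnormal{\textsc{MDPCS}}}
\newcommand{\paraTitle}[1]{\medskip\noindent\textbf{#1}}

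\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\title{Precedence-Constrained Decision Trees and Coverings\\ via Greedy Closures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns the \textsc{Optimal Decision Tree} problem with $n$ hypotheses and $m$ partially ordered tests, where a test becomes available once its predecessors have been performed. Szyfelbein and Dereniowski obtained approximation ratios $\cO(\sqrt m\log n)$ for the worst case and $\cO(\sqrt m\log^{3/2}n)$ for the average case, through a hierarchy of reductions between covering and density problems.

We give a direct proof that consists of three short lemmas and relies on no outside result. The algorithm repeatedly picks the test that is certain to eliminate the most hypotheses relative to the size of its closure. The resulting tree is a $\sqrt{2m\ln n}$-approximation for the worst case and, at the same time, a $2\sqrt{2m\ln n}$-approximation for the average case, so both ratios improve. We also give short proofs of the black-box reductions from decision trees to covering, and of the $\cO^*(\sqrt m)$-approximations for the covering problems themselves.
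\end{abstract}

\section{Introduction}

A questioner has to find a \emph{target} hidden in a set $\cH$ of $n$ \emph{hypotheses}, using a set $\cT$ of $m$ \emph{tests}. A test splits $\cH$ into parts, called \emph{replies}, and performing it tells the questioner which part holds the target. An adaptive strategy is a decision tree, and we judge it by the largest or by the average number of tests that it spends on a target.

Szyfelbein and Dereniowski~\cite{SD} introduced the version in which $\cT$ is partially ordered and no test may be performed before its predecessors. A useful test may then be hidden behind many useless ones. Their main result is that both criteria can nevertheless be approximated within $\cO^*(\sqrt m)$ for every partial order, where $\cO^*$ hides powers of $\log n$. They asked whether a greedy choice of one test with its predecessors has a good ratio, and whether their treatment of the average case can be simplified. We answer both questions positively.

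\subsection{Related Work}

\paragraph{Optimal Decision Tree}
Without precedence constraints, both criteria admit $\cO(\log n)$-approximations \cite{Arkin,CPRS,GNR}, even simultaneously~\cite{CLS}. In that setting our algorithm becomes the rule of minimizing the largest reply, analyzed by Arkin et al.~\cite{Arkin} for the worst case and by Chakaravarthy et al.~\cite{CPRS} for the average case. Simplified treatments of the unconstrained problem with test costs were given recently by Zhuo and Nagarajan~\cite{ZN} and by Szyfelbein~\cite{S1}. For general precedence constraints, the only earlier proof we know is that of~\cite{SD}.

\paragraph{Set Cover with precedence constraints}
McClintock, Mestre and Wirth~\cite{MMW} gave an $\cO(\sqrt m)$-approximation for \textsc{Min-Sum Set Cover} under precedence constraints, building on the greedy analysis of Feige, Lov\'asz and Tetali~\cite{FLT}. Partial and budgeted covering were treated in~\cite{SD}, and parallel machines in~\cite{S2}.

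\subsection{Our results and techniques}

\paragraph{Approximation Results.}
Our main result (Theorems~\ref{thm:worst} and~\ref{thm:average}) is that one greedy tree $D$ satisfies
\[
\COST_W(D)\le\sqrt{2m\ln n}\cdot\OPT_W
\qquad\text{and}\qquad
\COST_A(D)\le2\sqrt{2m\ln n}\cdot\OPT_A ,
\]
where $W$ and $A$ refer to the worst and the average case. Table~\ref{tab:results} compares all our guarantees for general orders with those of~\cite{SD}. We also reprove, in a stronger form, the two reductions from decision trees to covering \cite[Theorems~3.8 and~3.15]{SD}. We do not revisit the hardness results of~\cite{SD} or its covering algorithms for forests.

\begin{table}[ht]
\caption{Guarantees for general precedence constraints. The problems are defined in Section~\ref{sec:prelim}, and $H_n\ge\ln n$ is the harmonic number. The entry of~\cite{SD} for \MSSC{} includes the constant factor lost in its Theorem~5.10.}
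\label{tab:results}
\centering
\small
\medskip
\begin{tabular}{llll}
\toprule
\textbf{problem} & \textbf{in \cite{SD}} & \textbf{here} & \\
\midrule
\WC & $\cO(\sqrt m\log n)$ & $\sqrt{2m\ln n}$ & Thm.~\ref{thm:worst}\\
\AC & $\cO(\sqrt m\log^{3/2}n)$ & $2\sqrt{2m\ln n}$ & Thm.~\ref{thm:average}\\
\midrule
\BSC & $(\sqrt{mH_n}+1,\,1)$ & $(\sqrt{m\ln n}+1,\,1)$ & Thm.~\ref{thm:budget}\\
\FSC & $(\sqrt{mH_n}+1,\,1)$ & $(\sqrt{m\ln n}+1,\,1)$ & Cor.~\ref{cor:fraction}\\
\FSC & $(\cO(\sqrt m/f),\,2)$ & $(\sqrt m,\,e/(e-1))$ & Cor.~\ref{cor:fraction}\\
\MSSC & $(\cO(\sqrt{m\log n}),\,1)$ & $(4\sqrt{m\ln n}+4,\,1)$ & Thm.~\ref{thm:minsum}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques.}
The average-case proof of~\cite{SD} passes from decision trees to partial min-sum covering, then to budgeted covering, and then to a bounded density problem. The worst case follows a second chain. Our proof has no intermediate problem and one algorithm.

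Suppose that the remaining hypotheses have median depth $k$ in an optimal tree. Then the greedy rule spends at most $2k^2$ tests per unit decrease of the logarithm of their number. A target $h$ therefore costs at most $2\mu(h)^2\ln n$, where $\mu(h)$ is the largest median met on the way to $h$. It also costs at most $m$. The geometric mean of these two bounds is \emph{linear} in $\mu(h)$, and a counting argument shows that the average of $\mu$ is at most twice the optimal average depth. The point is to take the geometric mean once for each target, before summing over targets.

\paragraph{Origin of the ideas.}
Ranking closures by density, and balancing a quadratic loss against the bound $m$, are due to~\cite{MMW}. The balance of $b^2H_n$ against $m$ appears in the budgeted covering analysis of~\cite{SD}. The walk in Lemma~\ref{lem:path} is a known device: it is the ``stem'' of~\cite{ZN} (see also~\cite{NKN}) and a relative of the ``sepcover'' of~\cite{SD}. Lemma~\ref{lem:max} is the classical weak-type inequality for the dyadic maximal function \cite[Theorem~15.1]{LN} applied to an indicator, and $\mu$ is a median maximal function, as in~\cite{MO}. Section~\ref{sec:cover} uses the standard greedy analysis of maximum coverage~\cite{NWF} and the doubling technique for minimum latency~\cite{Blum}; geometric budgets are also used in~\cite{GNR,SD}. Our contribution is the bound for a single target in terms of $\mu$, which lets these tools replace the hierarchy of reductions.

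\subsection{Organization}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:trees} contains the whole proof of the main result. Section~\ref{sec:oracle} derives the black-box reductions, and Section~\ref{sec:cover} treats the covering problems.

\section{Preliminaries and problem definitions}\label{sec:prelim}

\paraTitle{Partial orders and precedence constraints.}
The \emph{closure} of an element $x$ of a partial order is $\cl(x)=\{y: y\preceq x\}$. A set is \emph{precedence-closed}, or \emph{closed} for short, if it contains the closure of each of its members. A sequence is closed if each of its prefixes forms a closed set. To \emph{append} a closed set to a closed sequence means to add those of its members that are not yet present, in a topological order. The sequence stays closed and gains no repetitions.

\paraTitle{Decision trees.}
We assume that $n\ge2$ and that any two hypotheses lie in different replies of some test, since otherwise the problem is trivial or infeasible. A \emph{decision tree} $D$ has tests at its internal nodes and hypotheses at its leaves. The edges leaving a node carry distinct replies of its test. For every $h\in\cH$, following the replies that contain $h$ must lead from the root to a leaf labeled $h$. The number of tests on this path is $\COST(D,h)$. The tree is \emph{closed} if the tests on every path from the root form a closed sequence.

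\begin{problem}[\WC{} and \AC]
The input is $(\cH,\cT,\preceq)$. The \textsc{Precedence Constrained Worst Case} and \textsc{Average Case Decision Tree} problems ask for a closed decision tree $D$ minimizing, respectively,
\[
\COST_W(D)=\max_{h\in\cH}\COST(D,h)
\qquad\text{and}\qquad
\COST_A(D)=\sum_{h\in\cH}\COST(D,h).
\]
The optimal values are denoted by $\OPT_W$ and $\OPT_A$.
\end{problem}

\paraTitle{Set covering problems.}
These are needed only in Sections~\ref{sec:oracle} and~\ref{sec:cover}. An instance has a universe $\cU$ of $n$ items and a partially ordered family $\cS$ of $m$ sets with union $\cU$. The family is indexed, so its members may be empty or equal as sets. The \emph{cover time} of an item in a sequence of sets is the position of the first set containing it, or the length of the sequence if there is no such set.

\begin{problem}[\BSC]
For an integer budget $b\ge1$, cover as many items as possible by a closed family of at most $b$ sets.
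\end{problem}

\begin{problem}[\FSC{} and \MSSC]
For $0<f\le1$, cover at least $fn$ items by a closed family of minimum size (\FSC), or by a closed sequence with minimum sum of the cover times of all $n$ items (\MSSC).
\end{problem}

\begin{problem}[\MD]
Find a nonempty closed family of maximum \emph{density}, that is, number of covered items divided by number of sets.
\end{problem}

\paraTitle{Approximation conventions.}
As in~\cite{SD}, an $(\alpha,\beta)$-approximation may exceed the optimal cost (for \BSC, the budget) by a factor $\alpha\ge1$. It may also fall short of the required coverage (for \BSC, the optimal coverage) by a factor $\beta\ge1$.

\section{Decision Trees via Greedy Closures}\label{sec:trees}

Let $H\subseteq\cH$. For each test $t$, fix a reply that contains the most members of $H$ and call it the \emph{majority reply}. Let $\xi_H(t)$ be the set of members of $H$ outside this reply, and for $P\subseteq\cT$ let $\xi_H(P)=\bigcup_{t\in P}\xi_H(t)$. Whatever the reply to $t$ is, it eliminates at least $|\xi_H(t)|$ members of $H$.

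\begin{algorithm}[ht]
\DontPrintSemicolon
\LinesNumbered
$H\gets\cH$.\;
\While{$|H|>1$}{
  Choose a test $t$ maximizing $|\xi_H(t)|/|\cl(t)|$, breaking ties by a fixed rule.\;
  Perform, in a topological order, the tests of $\cl(t)$ not performed so far.\;
  $H\gets$ the set of hypotheses consistent with all replies received.\;
}
\Return the only member of $H$.\;
\caption{The greedy strategy for \WC{} and \AC.}
\label{alg:greedy}
\end{algorithm}

We call an iteration of Algorithm~\ref{alg:greedy} a \emph{round}. Some test splits $H$, so every round shrinks $H$. Running the strategy on each of the $n$ targets thus builds its decision tree $D$ in polynomial time. This tree is closed, and no test occurs twice on a path from its root.

For the analysis, fix any closed decision tree $D^*$ and write $d(h)=\COST(D^*,h)\ge1$.

\begin{definition}[Medians]
For a nonempty $H\subseteq\cH$, let $\med(H)$ be the least integer $k$ such that at most half of the members $h$ of $H$ have $d(h)>k$. Let $\cL$ be the family of all sets $H$ with which a round starts, for some target. For $h\in\cH$ put
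\[
\mu(h)=\max\{\med(H): h\in H\in\cL\}.
\]
\end{definition}

\begin{lemma}\label{lem:path}
Let $|H|\ge2$ and $k=\med(H)$. There is a closed set $P$ of at most $k$ tests with $|\xi_H(P)|\ge|H|/2$.
\end{lemma}
\begin{proof}
Walk down from the root of $D^*$, answering each test with its majority reply. Stop after $k$ answers, or earlier if a leaf is reached or the reply has no edge. The set $P$ of answered tests is closed and $|P|\le k$. Every member of $R=H\setminus\xi_H(P)$ agrees with all the answers, so its path in $D^*$ begins with this walk.

If $|R|\le1$, then $|R|\le|H|/2$. Otherwise two hypotheses follow the walk, so it meets neither a leaf nor a missing edge. It then ends at an internal node after $k$ answers, and $d(h)>k$ for all $h\in R$. The definition of $k$ again gives $|R|\le|H|/2$.
\end{proof}

\begin{lemma}\label{lem:target}
For every $h\in\cH$ we have $\COST(D,h)\le\sqrt{2m\ln n}\cdot\mu(h)$.
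\end{lemma}
\begin{proof}
Consider a round for the target $h$ that starts with $H$, chooses $t$ and ends with $H'$. Let $k=\med(H)\le\mu(h)$ and take $P$ from Lemma~\ref{lem:path}. Some $s\in P$ has $|\xi_H(s)|\ge|H|/(2k)$, and $|\cl(s)|\le k$ because $\cl(s)\subseteq P$. By the greedy choice,
\[
\frac{|H|-|H'|}{|\cl(t)|}\ge\frac{|\xi_H(t)|}{|\cl(t)|}\ge\frac{|\xi_H(s)|}{|\cl(s)|}\ge\frac{|H|}{2k^2}.
\]
Since $1-x\le\ln(1/x)$ for $x>0$, the number of tests performed in the round is at most
\[
|\cl(t)|\le2k^2\Bigl(1-\frac{|H'|}{|H|}\Bigr)\le2\mu(h)^2\ln\frac{|H|}{|H'|}.
\]
Over all rounds the logarithms add up to $\ln n$, so $\COST(D,h)\le2\mu(h)^2\ln n$. Also $\COST(D,h)\le m$, as no test is repeated. Multiply these two bounds and take the square root.
\end{proof}

\subsection{Precedence Constrained Worst Case Decision Tree}

A median of $d$ cannot exceed the maximum of $d$, which gives the following.

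\begin{observation}\label{obs:max}
For every $h\in\cH$ we have $\mu(h)\le\COST_W(D^*)$.
\end{observation}

\begin{theorem}\label{thm:worst}
Algorithm~\ref{alg:greedy} is a polynomial-time $\sqrt{2m\ln n}$-approximation for \WC.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:target} and Observation~\ref{obs:max} with $D^*$ optimal for the worst case.
\end{proof}

\subsection{Precedence Constrained Average Case Decision Tree}

\begin{lemma}\label{lem:max}
We have $\sum_{h\in\cH}\mu(h)\le2\cdot\COST_A(D^*)$.
\end{lemma}
\begin{proof}
Each member of $\cL$ is the set of hypotheses whose paths pass through some node of $D$. Hence any two members are nested or disjoint. Fix an integer $j\ge0$. The set $\{h:\mu(h)>j\}$ is the union of all $H\in\cL$ with $\med(H)>j$, so it is the disjoint union of the inclusion-maximal such $H$. In each of them, more than half of the hypotheses have $d(h)>j$. Therefore
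\begin{equation}\label{eq:tail}
|\{h:\mu(h)>j\}|\le2\cdot|\{h:d(h)>j\}|.
\end{equation}
Summing over all $j\ge0$ gives $\sum_h\mu(h)\le2\sum_h d(h)$.
\end{proof}

\begin{theorem}\label{thm:average}
Algorithm~\ref{alg:greedy} is a polynomial-time $2\sqrt{2m\ln n}$-approximation for \AC.
\end{theorem}
\begin{proof}
Take $D^*$ optimal for the average case, sum Lemma~\ref{lem:target} over $h$, and apply Lemma~\ref{lem:max}.
\end{proof}

The tree $D$ does not depend on $D^*$, so it meets both guarantees at once. This completes the proof of the main result.

\section{Decision Trees via Dense Subfamilies}\label{sec:oracle}

Restricted orders may admit better covering algorithms. In~\cite{SD}, an $(\alpha,\beta)$-approximation for \FSC{} is turned into an algorithm for the worst case, and one for \MSSC{} into an algorithm for the average case. Both ratios are $\cO\bigl(\alpha\log n/\log\frac{5\beta}{5\beta-1}\bigr)$, that is, $\cO(\alpha\beta\log n)$. The argument above shows that either subroutine serves both criteria.

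\begin{theorem}\label{thm:oracle}
Suppose we are given a polynomial-time $\gamma$-approximation for \MD, or a polynomial-time $(\alpha,\beta)$-approximation for \FSC{} or for \MSSC{} with $f=1/4$, in which case we put $\gamma=\alpha\beta$. Then a closed decision tree that is an $\cO(\gamma\log n)$-approximation for both \WC{} and \AC{} can be found in polynomial time. The subroutine is called only on instances whose partial order is that of $\cT$.
\end{theorem}
\begin{proof}
We change only the set of tests performed in a round of Algorithm~\ref{alg:greedy}. Given $H$, call the subroutine on the universe $\cU=\xi_H(\cT)$ and the sets $\xi_H(t)$, $t\in\cT$, ordered like the tests. Let $k=\med(H)$. By Lemma~\ref{lem:path}, a closed family $P$ of at most $k$ sets covers at least $|H|/2$ items. Thus $|H|/2\le|\cU|\le|H|$, and $P$ is feasible for $f=1/4$. In each of the three cases we obtain a nonempty closed set $C\subseteq\cT$ with
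\begin{equation}\label{eq:dense}
\frac{|\xi_H(C)|}{|C|}\ge\frac{|H|}{16\gamma k}.
\end{equation}
\begin{itemize}
\item For \MD, let $C$ be the output. Its density is at least $|H|/(2\gamma k)$.
\item For \FSC, let $C$ be the output. It has at most $\alpha k$ sets and covers at least $|\cU|/(4\beta)\ge|H|/(8\beta)$ items.
\item For \MSSC, let $C$ be the shortest prefix of the output that covers at least $|\cU|/(4\beta)\ge|H|/(8\beta)$ items. More than half of the items have cover time at least $|C|$ in the output. A topological order of $P$ costs at most $k|\cU|$, so the output costs at most $\alpha k|\cU|$. Hence $|C|\le2\alpha k$.
\end{itemize}
Use $C$ in place of $\cl(t)$, and let $H'$ be the set left after the round. If the target is outside $\xi_H(C)$, then $H'=H\setminus\xi_H(C)$. Otherwise the reply to some test of $C$ is not the majority one, so $|H'|\le|H|/2$. In both cases $|H|-|H'|\ge|\xi_H(C)|/2>0$, and \eqref{eq:dense} gives
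\[
|C|\le32\gamma k\Bigl(1-\frac{|H'|}{|H|}\Bigr)\le32\gamma k\ln\frac{|H|}{|H'|}.
\]
A target $h$ therefore costs at most $32\gamma\,\mu(h)\ln n$, where $\cL$ and $\mu$ now refer to the new strategy. Observation~\ref{obs:max} and Lemma~\ref{lem:max} do not depend on how the tests of a round are chosen, and they finish the proof.
\end{proof}

\subsection{Special cases of precedence constraints}

In an \emph{inforest} each element has at most one immediate successor, and in an \emph{outforest} at most one immediate predecessor.

\begin{corollary}
For inforests, \WC{} and \AC{} admit a polynomial-time $\cO(\log n)$-approximation.
\end{corollary}
\begin{proof}
The successors of any element form a chain, so incomparable elements have disjoint closures. A closed family is thus the disjoint union of the closures of its maximal members, and one of these closures is at least as dense as the family. Hence the densest closure solves \MD{} exactly, as observed in~\cite{MMW}. Apply Theorem~\ref{thm:oracle} with $\gamma=1$.
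\end{proof}

For outforests, \cite{SD} takes its subroutine from the \textsc{Group Steiner Orienteering} algorithm of~\cite{GNR}. That subroutine can be used in Theorem~\ref{thm:oracle} unchanged, and we do not reprove it. In the form given in \cite[Theorem~4]{S2}, with one machine and unit costs, it is a polynomial-time $\cO(\log m)$-approximation for \MD{} on outforests. This yields the ratio $\cO(\log m\log n)$ for both criteria, which is $\cO(\log^2n)$ when $m$ is polynomial in $n$.

\section{Set covering with precedence constraints}\label{sec:cover}

The main result no longer depends on the covering problems. For completeness we prove their guarantees as well.

\subsection{\BSC{} and \FSC{} via greedy closures}

\begin{theorem}\label{thm:budget}
\BSC{} admits polynomial-time approximations with ratios $(\sqrt{m\ln n}+1,\,1)$ and $(\sqrt m,\,e/(e-1))$.
\end{theorem}
\begin{proof}
We may assume $b\le m$. Start with $\cC=\emptyset$ and repeat the following $r$ times: among the sets $S$ with $|\cl(S)|\le b$, pick one with the most uncovered items and add $\cl(S)$ to $\cC$. The result is closed, and $|\cC|\le\min\{m,rb\}$.

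Let an optimal family cover $K$ items. Each of its at most $b$ members is eligible in every step. So when $\cC$ covers $K-\delta$ items with $\delta>0$, the next step covers at least $\delta/b$ new ones. After $r$ steps the shortfall is at most $K(1-1/b)^r\le Ke^{-r/b}$.

For $r=\lfloor b\ln n\rfloor+1$ the shortfall is less than $1$, so $\cC$ covers at least $K$ items, and
\[
|\cC|\le\min\{m,b^2\ln n\}+b\le\bigl(\sqrt{m\ln n}+1\bigr)\cdot b.
\]
For $r=b$, the family covers at least $(1-1/e)K$ items and $|\cC|\le\min\{m,b^2\}\le\sqrt m\cdot b$.
\end{proof}

\begin{corollary}\label{cor:fraction}
\FSC{} admits polynomial-time approximations with the same two ratios.
\end{corollary}
\begin{proof}
Run the $(\alpha,\beta)$-approximation for \BSC{} with $b=1,2,\dots,m$, and return the first output that covers at least $fn/\beta$ items. This happens at the latest when $b$ equals the optimal size.
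\end{proof}

Returning instead the densest output of the second algorithm gives an $\cO(\sqrt m)$-approximation for \MD, a bound due to~\cite{MMW}.

\subsection{\MSSC{} via \BSC}

\begin{theorem}\label{thm:minsum}
\MSSC{} admits a polynomial-time $(4\sqrt{m\ln n}+4,\,1)$-approximation.
\end{theorem}
\begin{proof}
Let $\alpha=\sqrt{m\ln n}+1$ and $K=\lceil fn\rceil$. Starting from the empty sequence, append the outputs of the $(\alpha,1)$-approximation for \BSC{} with budgets $1,2,4,\dots$. Cut the sequence at the first position where $K$ items are covered. This position is reached at the latest with the first budget that is at least $m$.

Let $\tau_1\le\dots\le\tau_n$ be the cover times in our sequence, and $\tau_1^*\le\dots\le\tau_n^*$ those in an optimal one. It suffices to show that $\tau_i\le4\alpha\tau_i^*$ for all $i$.

Let $i\le K$, and let $b$ be the power of two with $\tau_i^*\le b<2\tau_i^*$. The first $\tau_i^*$ sets of the optimal sequence form a closed family that covers at least $i$ items. Hence the output for budget $b$ also covers at least $i$ items, and
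\[
\tau_i\le\alpha(1+2+4+\dots+b)<4\alpha\tau_i^*.
\]
For $i>K$, the cut gives $\tau_i=\tau_K\le4\alpha\tau_K^*\le4\alpha\tau_i^*$.
\end{proof}

\section{Conclusions and open problems}

One greedy rule approximates both precedence-constrained decision tree problems within $\cO(\sqrt{m\log n})$. The proof also covers the criteria in between. Multiplying \eqref{eq:tail} by $(j+1)^p-j^p$ before summing shows that the same tree approximates the $\ell_p$-norm of the identification costs within $2^{1/p}\sqrt{2m\ln n}$, for every $p\ge1$.

We do not know whether the factor $\sqrt{\log n}$ can be removed, or whether the exponent of $m$ can be lowered. We also leave open the question of~\cite{SD} about non-uniform distributions on the hypotheses. Lemma~\ref{lem:max} holds with weights, but Lemma~\ref{lem:path} does not carry over directly, because a single surviving hypothesis may hold more than half of the weight.

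\end{document}
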